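\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{Non-characterizability in belief revision: \\ hereditary families and order dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which classes of belief revision operators, obtained by minimization over finite partial orders, are characterized by finitely many postulates in the sense of Tur\'an and Yaggie, with equality allowed. For hereditary families of regular partial orders we give a complete answer: the operators are characterizable iff the family is defined by finitely many forbidden suborders. In particular, revision over partial orders of dimension at most 2 is not characterizable, which settles a case proposed by Tur\'an and Yaggie. We then let postulates quantify over formulas in an arbitrary way. Dimension at most 2 becomes characterizable. For $d \ge 3$, however, even these postulates cannot characterize any family that contains all regular partial orders of dimension at most $d$ and none of dimension at least $\lfloor 4d/3 \rfloor$.
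\end{abstract}

\section{Introduction}

Since the work of Alchourr\'on, G\"ardenfors and Makinson \cite{AGM}, a method of belief revision is expected to come with a list of postulates describing it exactly. For propositional logic with finitely many variables, a model result is the following.

\begin{theorem} \cite{KM} \label{th:km}
For satisfiable knowledge bases, each of the following classes of revision operators is characterized by finitely many postulates:

\emph{a)} the operators obtained by minimization over a faithful total preorder,

\emph{b)} the operators obtained by minimization over a faithful partial order.
\end{theorem}

Tur\'an and Yaggie \cite{TY14} made the notion of a postulate precise in order to study how far such results extend.

\begin{problem} \label{pr:gen}
For which families $\cR$ of partial preorders can the operators obtained by minimization over $\cR$ be characterized by finitely many postulates?
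\end{problem}

Their main theorem gives a negative answer for every family of partial orders that contains the extended double crowns and avoids the extended crowns. An example is the family of orders that become disconnected when their minimal elements are deleted. They asked for more natural examples, and proposed the 2-dimensional partial orders. In \cite{TY15} they proved that characterizability is equivalent to a restricted form of monadic second-order definability, and found further examples, such as the partial orders that are not total.

In related settings there are characterizations for semiorders \cite{PW} and interval orders \cite{BV}, and a negative result for distance-based revision \cite{BN}. Dimension at most 2 is known not to be finitely axiomatizable in first-order logic \cite{BFR}. This does not decide the question about postulates, since characterizability and first-order definability are incomparable \cite{TY15}. To our knowledge that question has remained open.

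We go beyond these results in two directions. Throughout, as in \cite{TY14}, families consist of \emph{regular} orders, that is, of finite orders that can be faithful for a knowledge base.

First, we solve Problem~\ref{pr:gen} for all \emph{hereditary} families, those closed under taking regular suborders. With equality allowed in postulates, a hereditary family of partial orders is characterizable iff it is defined by finitely many forbidden suborders (Theorem~\ref{th:her}). The case of preorders reduces to this one. The proof also handles some families that are not hereditary, including the disconnected example of \cite{TY14}.

Second, we prove non-characterizability for a much stronger language. The disconnected and the non-total orders are non-characterizable only because the formulas in a postulate must be quantified universally. We consider \emph{quantified postulates}, which may alternate quantifiers over formulas freely and may use the lexicographic order of truth assignments. These characterize both earlier examples. We show that for $d \ge 3$ they cannot separate dimension at most $d$ from dimension at least $\lfloor 4d/3 \rfloor$ (Theorem~\ref{th:gap}). In particular, for $d \ge 3$, having dimension at most $d$ is not a monadic second-order property of finite partial orders. We have not found this fact in the literature either.

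For $d \ge 2$, minimization over orders of dimension at most $d$ is the same as choosing the Pareto optimal models with respect to $d$ faithful rankings. So there are exactly three cases. One ranking is described by postulates, two rankings require quantified postulates, and three or more rankings are not described even by those. The positive part for two rankings rests on a definability result of Courcelle \cite{C}, of which we include a short proof. We do not know whether the bound $\lfloor 4d/3 \rfloor$ can be replaced by an arbitrarily large one. For ordinary postulates it can (Proposition~\ref{pr:sand}).

\section{Preliminaries}

We follow the framework of \cite{TY14}. A knowledge base $K$ is a propositional formula over $n \ge 1$ variables. The set of models of a formula $\varphi$ is $|\varphi| \subseteq \{0,1\}^n$, and $\langle A \rangle$ is a formula whose set of models is $A$. A revision operator for $K$ maps each formula $\varphi$ over these variables to a formula $K * \varphi$.

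All orders are finite, and families of orders are closed under isomorphism. Let $R = (U, \le)$ be a partial preorder. We write $a < b$ if $a \le b$ and $b \not\le a$. For $S \subseteq U$, the set $\min S$ consists of those $a \in S$ for which no $b \in S$ has $b < a$. A \emph{suborder} is always an induced one, and the suborder on $S$ is denoted by $R[S]$.

\begin{definition} (Regular and faithful orders)
A partial preorder $R = (U, \le)$ is \emph{regular} if it has $2^n$ elements for some $n \ge 1$, and $a < b$ whenever $a \in \min U$ and $b \notin \min U$. A pair $F = (R, t)$ is \emph{faithful} for $K$ if $R$ is regular and $t : U \to \{0,1\}^n$ is a bijection with $t(\min U) = |K|$.
\end{definition}

\begin{definition} (Minimization)
If $F = (R,t)$ is faithful for $K$, put
\[ K *_F \varphi = \langle\, t(\min t^{-1}(|\varphi|)) \,\rangle. \]
An operator $*$ is \emph{represented} by $F$ if $K * \varphi$ is equivalent to $K *_F \varphi$ for all $\varphi$.
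\end{definition}

Both definitions involve only the strict relation $<$. Replacing each preorder of a family by the partial order with the same strict relation therefore leaves the represented operators unchanged. It also preserves closure under regular suborders. For this reason we work with families of partial orders.

A \emph{realizer} of a partial order is a nonempty list of linear extensions whose intersection is the order. The \emph{dimension} is the least length of a realizer \cite{DM}. We use the following standard facts (see \cite{T}).

An order that embeds into $\mathbb{R}^d$, ordered coordinatewise, has dimension at most $d$. Putting a chain below all elements does not change the dimension. For $d \ge 2$, dimension at most $d$ is preserved by putting an antichain below all elements, and by replacing elements with antichains.

A \emph{fence} is an order whose comparability graph is a path, possibly with one vertex. A \emph{crown} is an order whose comparability graph is a cycle of even length at least 6. Disjoint unions of fences have dimension at most 2, and crowns have dimension 3. An \emph{extended crown} is a crown with a nonempty antichain put below it.

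Monadic second-order (MSO) logic extends first-order logic by quantifiers over sets of elements. For background we refer to \cite{L}.

\section{Postulates}

In a postulate, propositional formulas are treated as unary predicates on truth assignments.

\begin{definition} (Postulate \cite{TY14})
A \emph{postulate} is a first-order sentence over unary predicates $K$, $\varphi_1, \ldots, \varphi_\ell$, $K * \mu_1, \ldots, K * \mu_m$, each $\mu_j$ being a Boolean combination of the $\varphi_i$. An operator for $K$ \emph{satisfies} it if the sentence is true in the universe $\{0,1\}^n$ for every choice of the formulas $\varphi_1, \ldots, \varphi_\ell$.
\end{definition}

As usual in first-order logic, equality is allowed. Our positive results use it, and our negative results hold all the more without it.

\begin{definition} (Quantified postulate)
A \emph{quantified postulate} is a sentence built from the atoms
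\[ x = y, \qquad x \prec y, \qquad K(x), \qquad \varphi(x), \qquad (K * \mu)(x) \]
by Boolean connectives, quantifiers over truth assignments $x$ and quantifiers over propositional formulas $\varphi$, nested in any order. Here $\mu$ is a Boolean combination of formula variables, and $\prec$ denotes the lexicographic order on $\{0,1\}^n$.
\end{definition}

We regard a postulate as the quantified postulate obtained by prefixing it with $\forall \varphi_1 \ldots \forall \varphi_\ell$. An example of a formula available only in the stronger language is
\begin{equation} \label{eq:less}
x \ne y \;\wedge\; \exists \varphi \, [\, \forall z (\varphi(z) \leftrightarrow (z = x \vee z = y)) \wedge \neg (K * \varphi)(y) \,].
\end{equation}
For an operator represented by $(R,t)$, it says that $t^{-1}(x) < t^{-1}(y)$.

\section{Characterizability}

\begin{definition} (Characterizability)
Let $\cR$ be a family of regular partial orders. An \emph{$\cR$-revision operator} for $K$ is an operator represented by a pair $(R,t)$ that is faithful for $K$ and has $R \in \cR$.

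The $\cR$-revision operators are \emph{characterizable} if there is a finite set of postulates such that, for all $n$ and $K$, the operators satisfying these postulates are exactly the $\cR$-revision operators. If the same holds with quantified postulates, they are \emph{characterizable by quantified postulates}.
\end{definition}

For brevity we also apply these terms to the family $\cR$ itself. In both cases the finite set can be replaced by its conjunction. Let $P_0$ be the conjunction of $\exists x K(x)$ and the postulates of Theorem~\ref{th:km} \emph{b)}. Then $P_0$ characterizes the family of all regular partial orders.

\begin{definition} (Hereditary family)
A family of regular partial orders is \emph{hereditary} if it contains all regular suborders of its members.
\end{definition}

An example is the family $\cD_d$ of regular partial orders of dimension at most $d$.

\section{Characterizable and non-characterizable classes}

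The three theorems of this section are proved in Sections~\ref{se:her}, \ref{se:gap} and \ref{se:dim}.

\begin{theorem} \label{th:her}
A hereditary family $\cR$ of regular partial orders is characterizable iff there is a finite set $\cF$ of partial orders such that $\cR$ consists of the regular partial orders having no suborder isomorphic to a member of $\cF$.
\end{theorem}

For instance, the regular interval orders, semiorders, series-parallel orders, and orders of height or width at most a given constant are characterizable. The lemma behind the theorem also gives the following, where $\cR$ need not be hereditary.

\begin{prop} \label{pr:sand}
A family $\cR$ of regular partial orders is not characterizable in either of the following cases.

\emph{a)} $\cR$ contains every regular order whose non-minimal elements form a disjoint union of at least two fences, and there are regular extended crowns outside $\cR$ with arbitrarily large crowns.

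\emph{b)} $\cD_3 \subseteq \cR \subseteq \cD_D$ for some $D$.
\end{prop}

Part \emph{a)} applies both to $\cD_2$ and to the disconnected example of \cite{TY14}. We now turn to the stronger language.

\begin{theorem} \label{th:gap}
Let $d \ge 3$. Let $\cR$ be a family of regular partial orders that contains $\cD_d$ and has no member of dimension at least $\lfloor 4d/3 \rfloor$. Then $\cR$ is not characterizable by quantified postulates.
\end{theorem}

\begin{theorem} \label{th:dim}
Let $d \ge 1$. The family $\cD_d$ is characterizable iff $d = 1$. It is characterizable by quantified postulates iff $d \le 2$.
\end{theorem}

Call an operator for $K$ a \emph{$d$-ranking operator} if it is obtained by minimization over the intersection of $d$ total preorders on $\{0,1\}^n$, each faithful for $K$. Such an operator selects the Pareto optimal models of the revising formula.

\begin{corollary}
The $d$-ranking operators are characterized by finitely many postulates iff $d = 1$, and by finitely many quantified postulates iff $d \le 2$.
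\end{corollary}

\begin{proof}
The case $d = 1$ is Theorem~\ref{th:km} \emph{a)}. For $d \ge 2$ it suffices to show that the $d$-ranking operators are the $\cD_d$-revision operators.

An intersection of $d$ faithful total preorders is faithful, and its equivalence classes embed into $\mathbb{R}^d$ by their ranks. Replacing each class with an antichain gives a member of $\cD_d$ with the same strict relation.

Conversely, take a realizer of length $d$ of an order in $\cD_d$. The minimal elements form an initial segment of each linear extension. Tying them gives $d$ faithful total preorders, whose intersection has the original strict relation.
\end{proof}

\section{Translation lemma}

The translation of \cite{TY14} extends to quantified postulates.

\begin{definition} (Translation)
For a quantified postulate $P$, the MSO sentence $\tau(P)$ over $\le$ and $\prec$ is formed as follows. Each formula variable $\varphi_i$ becomes a set variable $A_i$. The atom $K(x)$ becomes $\forall y \, \neg (y < x)$, and $(K * \mu)(x)$ becomes
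\[ \hat\mu(x) \wedge \forall y (\hat\mu(y) \rightarrow \neg (y < x)), \]
where $\hat\mu$ is the Boolean combination of the $A_i$ corresponding to $\mu$.
\end{definition}

If $P$ is an ordinary postulate, then $\tau(P)$ is a universal MSO sentence without $\prec$. We then say that $R$ \emph{violates} $P$ if $\tau(P)$ is false in $R$. Part \emph{b)} of the next lemma is due to Tur\'an and Yaggie \cite{TY14,TY15}, and the other parts use the same argument.

\begin{lemma} \label{lem:tr}
Let $\cR$ be a family of regular partial orders.

\emph{a)} Suppose that a quantified postulate $P$ characterizes $\cR$. For every regular partial order $R$ and every linear order $\prec$ on its elements, $R \in \cR$ iff $(R, \prec)$ satisfies $\tau(P)$.

\emph{b)} $\cR$ is characterizable iff there is a postulate $P$ such that the regular partial orders violating $P$ are exactly those outside $\cR$.

\emph{c)} If an MSO sentence over $\le$ defines $\cR$ among the regular partial orders, then $\cR$ is characterized by a quantified postulate that does not use $\prec$.
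\end{lemma}

\begin{proof}
Let $*$ be represented by a faithful pair $(R,t)$, where $R = (U, \le)$ is a partial order. Transfer the lexicographic order to $U$ along $t$. Every set of truth assignments is defined by a formula, so induction on subformulas shows that $*$ satisfies $P$ iff $(R, \prec)$ satisfies $\tau(P)$. By (\ref{eq:less}), the operator determines $R$ up to isomorphism. Hence $*$ is an $\cR$-revision operator iff $R \in \cR$.

Given $R$ and $\prec$ as in \emph{a)}, let $t$ carry $\prec$ to the lexicographic order, and let $K = \langle t(\min U) \rangle$. The two observations, applied to the operator represented by $(R,t)$, prove \emph{a)}. They also give the ``only if'' part of \emph{b)}. For the ``if'' part, they show that $P_0 \wedge P$ characterizes $\cR$.

For \emph{c)}, replace the set variables of the sentence with formula variables, express the order by (\ref{eq:less}), and take the conjunction with $P_0$.
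\end{proof}

\section{Proof of Theorem~\ref{th:her}} \label{se:her}

We show that a violation of a postulate survives in a suborder of bounded size. The idea of keeping only minimal witnesses is familiar from Fine's selective filtration for transitive modal logics \cite{F}.

\begin{lemma} \label{lem:small}
For every postulate $P$ there is a number $c$ with the following property. Let $R = (U, \le)$ be a regular partial order with more than $c$ elements that violates $P$, and let $x_1, x_2 \in U$. Then there is a set $S \subseteq U$ of size $c$, containing $x_1$ and $x_2$, such that $\min S = S \cap \min U$, and $R[S]$ is regular and violates $P$.
\end{lemma}

\begin{proof}
Let $P$ have predicates $K$, $\varphi_1, \ldots, \varphi_\ell$, $K * \mu_1, \ldots, K * \mu_m$, and first-order quantifier rank $q$. Let $c$ be a power of 2 with
\[ c \ge 3 \, (m+1)! \, (q \, 2^{\ell + m + 1} + 2). \]
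Fix sets $A_1, \ldots, A_\ell$ witnessing the violation. Put $B_0 = U$, and for $1 \le j \le m$ let $B_j$ be the set defined by $\hat\mu_j$. Thus the first-order sentence $P$ is false in the structure
\[ M = (U; \, \min B_0, \, A_1, \ldots, A_\ell, \, \min B_1, \ldots, \min B_m). \]
The \emph{type} of an element records which of these $\ell + m + 1$ sets contain it.

For each $0 \le j \le m$ and each $x \in B_j \setminus \min B_j$, choose $w_j(x) \in \min B_j$ with $w_j(x) < x$. Call a set \emph{closed} if it is closed under the partial functions $w_0, \ldots, w_m$. Every closed set $S$ satisfies
\begin{equation} \label{eq:closed}
\min (B_j \cap S) = S \cap \min B_j \qquad (0 \le j \le m).
\end{equation}
Indeed, the inclusion from right to left holds for every $S$. If $x \in B_j \cap S$ is not in $\min B_j$, then $w_j(x)$ is a smaller element of $B_j \cap S$.

Consider a sequence $y_0, y_1, \ldots, y_k$ with $y_i = w_{j_i}(y_{i-1})$. It is strictly decreasing, and $y_i \in \min B_{j_i}$ for $i \ge 1$. Each $\min B_j$ is an antichain, so the indices $j_1, \ldots, j_k$ are distinct. Consequently the closure of a single element has size at most
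\[ \sum_{k=0}^{m+1} \frac{(m+1)!}{(m+1-k)!} < 3 \, (m+1)!. \]

Select $x_1$, $x_2$, and $q$ elements of each type, taking all elements of a type if there are fewer than $q$. The closure of the selected elements has size at most $c$. A closed set $S \ne U$ remains closed when an element of $\min (U \setminus S)$ is added, because everything below that element is already in $S$. We can therefore enlarge the closure to a closed set $S$ of size exactly $c$.

By (\ref{eq:closed}) with $j = 0$ we have $\min S = S \cap \min U$, so $R[S]$ is regular. By (\ref{eq:closed}) for all $j$, the structure obtained from $R[S]$ and the sets $A_i \cap S$, in the way $M$ was obtained from $R$, is the restriction $M'$ of $M$ to $S$.

Each type occurs equally often in $M$ and $M'$, or at least $q$ times in both. All predicates are unary, so Duplicator wins the $q$-round Ehrenfeucht--Fra\"iss\'e game by answering each new element with a new element of the same type. Hence $P$ is false in $M'$, and $R[S]$ violates $P$.
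\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:her}]
Suppose that $\cR$ is characterizable. Take $P$ from Lemma~\ref{lem:tr} \emph{b)} and $c$ from Lemma~\ref{lem:small}. Let $\cF$ contain one copy of each regular partial order outside $\cR$ with at most $c$ elements. As $\cR$ is hereditary, its members contain no member of $\cF$. By Lemma~\ref{lem:small}, every regular partial order outside $\cR$ contains one.

For the converse, let $Q$ be a partial order on $\{1, \ldots, k\}$. Let $P_Q$ be the negation of
\begin{align*}
\exists x_1 \ldots \exists x_k \Big[ & \bigwedge_{i \ne j} x_i \ne x_j \;\wedge\; \bigwedge_i \forall y (\varphi_i(y) \leftrightarrow y = x_i) \\
& \wedge \bigwedge_{i <_Q j} \neg (K * (\varphi_i \vee \varphi_j))(x_j) \;\wedge \bigwedge_{i \not<_Q j} (K * (\varphi_i \vee \varphi_j))(x_j) \Big].
\end{align*}
An order violates $P_Q$ iff it has a suborder isomorphic to $Q$. Apply Lemma~\ref{lem:tr} \emph{b)} to the conjunction of the postulates $P_Q$ for $Q \in \cF$.
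\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sand}]
Suppose that $\cR$ is characterizable, and take $P$ and $c$ as above.

\emph{a)} Choose a regular extended crown $R \notin \cR$ whose cycle has length at least $2c$. Apply Lemma~\ref{lem:small} with $x_1, x_2$ opposite on the cycle. The set $S$ is too small to contain either arc between them. So the non-minimal elements of $R[S]$ form a disjoint union of at least two fences. Thus $R[S]$ belongs to $\cR$ and violates $P$, a contradiction.

\emph{b)} We use the well-known adjacency order of a graph. By \cite{E} there is a graph $G$ with girth greater than $c$ and chromatic number greater than $D$. Let $Q$ have two elements $v', v''$ for each vertex $v$, with $v' < w''$ iff $vw$ is an edge, and no other strict relations.

Given a realizer of $Q$, color $v$ by an extension in which $v''$ precedes $v'$. Adjacent vertices $v, w$ get different colors, since otherwise one extension would have $v'' < v' < w'' < w' < v''$. Hence $Q$ has dimension greater than $D$. Putting a suitable antichain below $Q$ gives a regular order $R \notin \cR$ with more than $c$ elements.

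A cycle in the comparability graph of $Q$ projects to a closed walk in $G$ without backtracking, so its length exceeds $c$. Thus every suborder of $Q$ with at most $c$ elements has a forest as its cover graph. Such orders have dimension at most 3 \cite{TM}. The order $R[S]$ given by Lemma~\ref{lem:small} therefore lies in $\cD_3 \subseteq \cR$ and violates $P$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{th:gap}} \label{se:gap}

We wind a crown around a hexagon, $p$ times forwards and then $q$ times backwards. Six further elements ensure that a realizer of length 3 yields a drawing of the crown without crossings. Such a drawing exists for $p = q$ but not for $p \ge q + 2$. A quantified postulate cannot make this comparison.

Let $p, q \ge 1$. The cycle $C(p,q)$ is the union of two paths
\[ u_0, u_1, \ldots, u_{6p} \qquad \textrm{and} \qquad v_0, v_1, \ldots, v_{6q}, \]
which are disjoint except that $u_0 = v_0$ and $u_{6p} = v_{6q}$. The \emph{level} of $u_i$ and of $v_i$ is $i \bmod 6$. A vertex is \emph{even} or \emph{odd} according to its level. The common endpoints of the paths are even, so
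\begin{equation} \label{eq:odd}
\textrm{each odd vertex has exactly one neighbor on each adjacent level.}
\end{equation}

The following is a combinatorial form of cyclic level planarity \cite{BBK}.

\begin{definition} (Layout)
A \emph{layout} of $C(p,q)$ consists of a linear order $\lhd$ on each level, subject to the following condition. If $xy$ and $x'y'$ are disjoint edges, with $x, x'$ on one level and $y, y'$ on another, then $x \lhd x'$ iff $y \lhd y'$.
\end{definition}

\begin{lemma} \label{lem:layout}
The cycle $C(p,p)$ has a layout. If $p \ge q + 2$, then $C(p,q)$ has none.
\end{lemma}

\begin{proof}
In $C(p,p)$, order each level by index, and put $u_i \lhd v_i$ for $0 < i < 6p$. Two disjoint edges between the same levels have index pairs $(i, i+1)$ and $(j, j+1)$ with $i \equiv j \pmod 6$. If $i \ne j$, the edge with the smaller indices comes first on both levels. If $i = j$, the edge $u_i u_{i+1}$ comes first on both levels.

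Now suppose that $p \ge q+2$ and that $C(p,q)$ has a layout. Comparing the edges $u_i u_{i+1}$ and $u_{i+6} u_{i+7}$ shows that $u_i \lhd u_{i+6}$ has the same truth value for all $0 \le i \le 6p - 6$. After reversing all six orders if necessary, we have
\begin{equation} \label{eq:spiral}
u_0 \lhd u_6 \lhd \cdots \lhd u_{6p}.
\end{equation}
For $0 \le i < 6q$ the edges $v_i v_{i+1}$ and $u_{i+6} u_{i+7}$ are disjoint, because $0 < i + 6$ and $i + 7 < 6p$. Starting from $v_0 = u_0 \lhd u_6$, we obtain $v_i \lhd u_{i+6}$ for all $i \le 6q$. In particular $u_{6p} = v_{6q} \lhd u_{6q+6}$, which contradicts (\ref{eq:spiral}).
\end{proof}

Assign to each vertex $z$ a set $\sigma(z)$ according to its level:
\[
\begin{array}{c|cccccc}
\textrm{level} & 0 & 1 & 2 & 3 & 4 & 5 \\ \hline
\sigma & \{1\} & \{1,2\} & \{2\} & \{2,3\} & \{3\} & \{1,3\}
\end{array}
\]
An even and an odd level are adjacent iff the set of the first is contained in the set of the second.

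\begin{definition} (Wound crown)
The partial order $W(p,q)$ consists of the vertices of $C(p,q)$ and six elements $a_1, a_2, a_3, b_1, b_2, b_3$. Its strict relations are:
\begin{enumerate}
\item $x < y$ if $xy$ is an edge, $x$ is even and $y$ is odd,
\item $a_j < z$ if $z$ is a vertex and $j \in \sigma(z)$,
\item $z < b_j$ if $z$ is a vertex and $j \notin \sigma(z)$,
\item $a_i < b_j$ if $i \ne j$.
\end{enumerate}
The $a_j$ and the even vertices are \emph{lower} elements. The others are \emph{upper} elements.
\end{definition}

This relation is transitive: $x < y$ in item 1 implies $\sigma(x) \subseteq \sigma(y)$, and $a_i < z < b_j$ implies $i \ne j$. No upper element is below a lower one. A \emph{mixed pair} is an incomparable pair $(x,y)$ with $x$ lower and $y$ upper. A linear extension \emph{reverses} it if $y$ precedes $x$. In a realizer, every mixed pair is reversed by some extension.

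\begin{lemma} \label{lem:wound}
\emph{a)} If $p \ge q+2$, then no three linear extensions of $W(p,q)$ reverse all its mixed pairs.

\emph{b)} $W(p,p)$ has dimension at most 3.
\end{lemma}

\begin{proof}
\emph{a)} Suppose that three extensions do. Each mixed pair $(a_j, b_j)$ is reversed by one of them. No extension reverses two of these pairs, since it would have $b_i < a_i < b_j < a_j < b_i$. So we may number the extensions $L_1, L_2, L_3$ in such a way that $L_j$ reverses $(a_j, b_j)$. By items 2 and 3, in $L_j$ the vertices $z$ with $j \notin \sigma(z)$ precede those with $j \in \sigma(z)$.

Order the even level with set $\{i\}$ by $L_i$. Order the odd level whose set omits $k$ by the reverse of $L_k$. We show that this is a layout, contrary to Lemma~\ref{lem:layout}.

Let $xy$ and $x'y'$ be disjoint edges with $\sigma(x) = \sigma(x') = \{i\}$ and $\sigma(y) = \sigma(y') = \{i,j\}$, and let $k$ be the third index. By (\ref{eq:odd}), both $(x,y')$ and $(x',y)$ are mixed pairs. Neither is reversed by $L_j$. An extension reversing the first has $x' < y' < x < y$, and one reversing the second has $x < y < x' < y'$. Hence one of these two patterns occurs in $L_i$ and the other in $L_k$. It follows that $x$ precedes $x'$ in $L_i$ iff $y'$ precedes $y$ in $L_k$. This is the layout condition.

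\emph{b)} Take a layout of $C(p,p)$. Let $\rho(z) \in \{1, 2, \ldots\}$ be the position of $z$ in its level, and let $N$ be larger than all positions. We define a map $f = (f_1, f_2, f_3)$ into $\mathbb{R}^3$.

For an even vertex $x$ with $\sigma(x) = \{i\}$, put
\[ f_i(x) = \rho(x), \qquad f_k(x) = - \max \{ \rho(y) : xy \textrm{ is an edge}, \; k \notin \sigma(y) \} \quad (k \ne i), \]
where the maximum of the empty set is taken to be $1/2$.

For an odd vertex $y$ whose set omits $k$, put $f_k(y) = -\rho(y)$. For $i \in \sigma(y)$, put $f_i(y) = \rho(x)$, where $x$ is the unique neighbor of $y$ with $\sigma(x) = \{i\}$.

Finally, $f(a_j)$ has $1/4$ in coordinate $j$ and $-N$ in the others, and $f(b_j)$ has $-1/4$ in coordinate $j$ and $N$ in the others.

For every vertex $z$ we have $1/2 \le |f_j(z)| < N$, and $f_j(z)$ is positive iff $j \in \sigma(z)$. So the comparabilities involving some $f(a_j)$ or $f(b_j)$ are exactly those of items 2--4. Moreover, for vertices $z, z'$, the inequality $f(z) \le f(z')$ implies $\sigma(z) \subseteq \sigma(z')$. Two cases remain.

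First let $x$ be even and $y$ odd, on adjacent levels, with $\sigma(x) = \{i\}$, $\sigma(y) = \{i,j\}$ and third index $k$. Let $x'$ be the neighbor of $y$ on the level of $x$. As $f_j(x) < 0 < f_j(y)$, we have $f(x) \le f(y)$ iff
\[ \rho(x) \le \rho(x'), \textrm{ and } \rho(y) \le \rho(y') \textrm{ for some neighbor $y'$ of $x$ on the level of $y$.} \]
This holds if $xy$ is an edge. Suppose that it holds and $xy$ is not an edge. Then $x \ne x'$ and $y \ne y'$. So $xy'$ and $x'y$ are disjoint edges with $x \lhd x'$ and $y \lhd y'$, which the layout forbids. Thus $f(x) \le f(y)$ iff $xy$ is an edge.

Second, consider two distinct vertices on the same level. The cycle has length at least 12, so each has a neighbor that is not adjacent to the other. For even $x, x'$, choose $y$ adjacent to $x'$ but not to $x$. Then $f(x) \le f(x')$ would give $f(x) \le f(y)$, contrary to the first case. For odd $y, y'$, choose $x$ adjacent to $y$ but not to $y'$. Then $f(y) \le f(y')$ would give $f(x) \le f(y')$, again a contradiction.

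Hence $f$ is an order embedding.
\end{proof}

To pass to higher dimension, write $d = 3g + e$ with $g \ge 1$ and $0 \le e \le 2$. Take $g$ copies of $W(p,q)$, and $e$ two-element antichains, each with one lower and one upper element. Call these $g + e$ orders \emph{blocks}. Form $J(p,q)$ from their disjoint union by putting each lower element below all upper elements of the other blocks. This is a partial order, because within a block no upper element is below a lower one.

\begin{lemma} \label{lem:join}
$J(p,p)$ has dimension at most $d$. If $p \ge q+2$, then $J(p,q)$ has dimension at least $\lfloor 4d/3 \rfloor$.
\end{lemma}

\begin{proof}
A linear extension $L$ of a block yields one of $J(p,p)$ as follows. List the lower elements of the other blocks, then $L$, then the upper elements of the other blocks, respecting the order within the first and last parts.

Do this for the three members of a realizer of each copy of $W(p,p)$. For each antichain, do it for the extension with the upper element first. This gives $3g + e = d$ extensions, and we check that they list each incomparable pair in both orders.

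This is clear inside a copy of $W(p,p)$. For an antichain block, the second order is supplied by any extension made from another block. Incomparable elements of different blocks are both lower or both upper, and the extensions made from their two blocks list them in opposite orders.

Now let $p \ge q+2$. A linear extension of $J(p,q)$ cannot reverse mixed pairs $(x,y)$ and $(x',y')$ from different blocks, since it would have $y < x < y' < x' < y$. Each copy of $W(p,q)$ requires at least four extensions by Lemma~\ref{lem:wound}, and each antichain requires one. So a realizer has length at least $4g + e = \lfloor 4d/3 \rfloor$.
\end{proof}

The last step is a standard reduction to words. We use the B\"uchi--Elgot--Trakhtenbrot theorem (see \cite{L}): the finite words satisfying an MSO sentence, over the order of positions and the letter predicates, form a regular language.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
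Suppose that a quantified postulate $P$ characterizes $\cR$. For $r \ge 1$, let $R(p,q,r)$ be $J(p,q)$ with a chain of $r$ elements put below it. This order has the same dimension as $J(p,q)$. It is regular whenever its size is a power of 2.

We encode it by a word with one position for each element. A copy of $W(p,q)$ is encoded by
\[ (012345)^p \, (054321)^q \, a_1 a_2 a_3 b_1 b_2 b_3, \]
where the digits are the levels of $u_0, \ldots, u_{6p-1}, v_{6q}, \ldots, v_1$, in this order. An antichain block is encoded by two different letters. Each block has its own copy of the alphabet. The word $w(p,q,r)$ consists of $r$ copies of a new letter $\bot$, for the chain, followed by the words of the blocks in a fixed order.

For distinct positions $x$ and $y$, their letters determine whether $x < y$ in $R(p,q,r)$, with two exceptions. If both letters are $\bot$, then $x < y$ iff $x$ is the earlier position. If both are digits of the same block, then $x < y$ iff $x$ carries an even digit, $y$ carries an odd digit, and the two positions are consecutive or are the first and last digit positions of the block, in either order. Thus a single first-order formula, independent of $p, q, r$, defines the order in $w(p,q,r)$.

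Substitute this formula into $\tau(P)$, and read $\prec$ as the order of positions. By Lemma~\ref{lem:tr} \emph{a)} and the theorem just quoted, there is a deterministic finite automaton with the following property. Whenever the length of $w(p,q,r)$ is a power of 2, the automaton accepts this word iff $R(p,q,r) \in \cR$.

Let the automaton have $s$ states, and put $h = s!$. When a word $u$ is read repeatedly from any state, the states reached become periodic after fewer than $s$ repetitions, with period at most $s$. So $u^h$, $u^{2h}$ and $u^{3h}$ lead to the same state. Therefore the automaton gives the same answer on
\[ w(2h, 2h, r) \qquad \textrm{and} \qquad w(3h, h, r). \]
These words have equal length, and we choose $r \ge 1$ to make it a power of 2. By Lemma~\ref{lem:join}, $R(2h,2h,r)$ belongs to $\cD_d \subseteq \cR$. Since $3h \ge h + 2$, the order $R(3h,h,r)$ has dimension at least $\lfloor 4d/3 \rfloor$, so it is not in $\cR$. This is a contradiction.
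\end{proof}

For $d \ge 3$ we have $\lfloor 4d/3 \rfloor > d$, so the theorem applies to $\cR = \cD_d$. By Lemma~\ref{lem:tr} \emph{c)}, it follows that no MSO sentence defines the finite partial orders of dimension at most $d$.

\section{Proof of Theorem~\ref{th:dim}} \label{se:dim}

The family $\cD_1$ is defined by forbidding the two-element antichain, so it is characterizable by Theorem~\ref{th:her}. The family $\cD_2$ is not characterizable, by Proposition~\ref{pr:sand} \emph{a)}. For $d \ge 3$, Theorem~\ref{th:gap} excludes both kinds of postulates.

It remains to characterize $\cD_2$ by a quantified postulate. A partial order has dimension at most 2 iff its incomparability graph has a transitive orientation \cite{DM}. By Lemma~\ref{lem:tr} \emph{c)}, the next lemma therefore completes the proof. Its statement goes back to Courcelle \cite{C}. The paths in the argument below are the chains of \cite{CKOS}, a graph version of the pin sequences of \cite{BHV}.

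\begin{lemma}
There is an MSO sentence, with quantifiers over vertices and sets of vertices, that holds in a finite graph iff the graph has a transitive orientation.
\end{lemma}

\begin{proof}
A set $M$ of vertices is a \emph{module} if each vertex outside $M$ is adjacent to all of $M$ or to none of it. A nonempty set $X$ of vertices is \emph{prime} if the subgraph induced on $X$ has no module $M$ with $1 < |M| < |X|$.

Transitive orientations of a module, and of the graph in which the module is reduced to one vertex, combine to a transitive orientation of the whole graph. So a minimal induced subgraph with no transitive orientation is prime. It thus suffices to express that every prime set induces a transitively orientable graph.

Let $X$ be prime and $y \in X$. Define a directed graph $H_y$ on $X \setminus \{y\}$, with an arc from $u$ to $w \ne u$ iff $w$ is adjacent to exactly one of $y$ and $u$. For $x \in X \setminus \{y\}$, the vertices reachable from $x$ in $H_y$, together with $y$, form a module of size at least 2. As $X$ is prime, every vertex of $H_y$ is reachable from $x$.

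For $s \in X$ and an edge $xy$ in $X$, let $\theta(X,s,x,y)$ be the following statement:
\begin{quote}
some inclusion-minimal set $Y \subseteq X \setminus \{y\}$ containing a directed path of $H_y$ from $x$ to $s$ has an even number of vertices not adjacent to $y$.
\end{quote}
Such a minimal set $Y$ is the vertex set of a path $x = z_1, \ldots, z_k = s$ with no arc from $z_i$ to $z_j$ for $j > i+1$.

The statement $\theta$ is expressible in MSO. Reachability and minimality are expressible in the usual way. A vertex $w$ is the successor of $u$ on the path iff there is an arc from $u$ to $w$ and every directed path from $x$ to $w$ within $Y$ contains $u$. The parity condition says that there is a set $Z \subseteq Y$ containing $x$ and $s$, such that membership in $Z$ changes from a vertex to its successor $w$ exactly when $w$ is not adjacent to $y$.

Suppose that $\to$ is a transitive orientation on $X$, and let $s$ be a vertex with no incoming edge. We claim that $\theta(X,s,x,y)$ holds iff $x \to y$. If $y = s$, both are false. Otherwise a minimal set $Y$ exists. Take any such set, with path $z_1, \ldots, z_k$, and put $z_0 = y$.

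For $1 \le i < k$, the vertex $z_{i+1}$ is adjacent either to all of $z_0, \ldots, z_{i-1}$ and not to $z_i$, or to $z_i$ and to none of $z_0, \ldots, z_{i-1}$. We define a neighbor $n_i \in \{z_0, \ldots, z_{i-1}\}$ of each $z_i$, starting with $n_1 = y$. By transitivity, two edges at a vertex whose other ends are not adjacent both enter that vertex or both leave it. This gives the following two rules.
\begin{itemize}
\item If $z_{i+1}$ is adjacent to $y$, then it is adjacent to $n_i$ and not to $z_i$. Put $n_{i+1} = n_i$. Then $z_{i+1} \to n_{i+1}$ iff $z_i \to n_i$.
\item Otherwise $z_{i+1}$ is adjacent to $z_i$ and not to $n_i$. Put $n_{i+1} = z_i$. Then $z_{i+1} \to n_{i+1}$ iff $z_i \to n_i$ fails.
\end{itemize}
Since $z_k = s$, we have $z_k \to n_k$. Hence $x \to y$ iff the second rule is used an even number of times. That number is the number of vertices of $Y$ not adjacent to $y$, which proves the claim.

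The required sentence says that for every prime set $X$ there is an $s \in X$ such that $\theta(X,s,\cdot,\cdot)$ is a transitive orientation of the subgraph induced on $X$. By the claim, it holds in every transitively orientable graph. By the reduction to prime sets, it holds in no other graph.
\end{proof}

\end{document}
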